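# Deterministic multi-index ratio estimators and the high-accuracy complexity of uniformly elliptic Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a posterior expectation to accuracy $\varepsilon$ when the unknown is the coefficient of a uniformly elliptic equation on the unit cube in dimension $D\ge2$. The deterministic data are piecewise constant, finitely many averages of the solution are observed in Gaussian noise, and the quantity of interest is a polynomial in averages. The prior is a multiscale Gaussian field of any positive regularity, stationary on fine scales, whose filters decay like $\exp(-c|k|^\rho)$. With $L=\log(1/\varepsilon)$, we construct a deterministic multi-index ratio estimator of cost $\exp(L^{\kappa}(\log L)^{C})$, where $\kappa=\max\{1-1/D,\,D/(D+\rho)\}<1$. This is less than every power of $1/\varepsilon$, and it needs no mixed regularity. Under the exponential time hypothesis, we prove that $\kappa$ is the optimal exponent for the worst case over this class of problems. For every Matérn prior, the upper bound gives cost $\exp(L^{D/(D+1)+\delta})$ for any $\delta>0$.

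## 1 Introduction

Multilevel Monte Carlo [13] aims to estimate expectations under a discretized model with root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2})$. This is the cost that exact samples would give, and it is known as the canonical complexity. In a Bayesian inverse problem [22] the target is a ratio
$$\pi(\varphi)=\frac{\int\varphi\,\mathcal L\,d\pi_0}{\int\mathcal L\,d\pi_0},$$
where $\pi_0$ is the prior and the likelihood $\mathcal L$ involves a partial differential equation (PDE). Multilevel samplers such as [6] lose the canonical rate when the spatial dimension $D$ is large relative to the regularity.

Multi-index Monte Carlo [14] addresses this by taking mixed differences over the coordinate directions. Jasra, Law, Walton and Yang [16] proved that a ratio of two multi-index estimators is canonical for inference, provided the model has mixed regularity. A version without discretization bias is given in [18].

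Quasi-Monte Carlo and sparse grid methods can beat the canonical rate for sufficiently smooth inputs [11, 12, 17], with algebraic rates that depend on the smoothness. For a lognormal Matérn coefficient of smoothness $\nu$, the Hermite approximation rates in [4] are those below $\nu/D$. Faster than algebraic convergence is classical for finitely many parameters [3].

These results leave open what a posterior expectation really costs when the prior is rough, and how that cost depends on $D$. We answer both questions for a class of uniformly elliptic problems with multiscale Gaussian priors, specified in Assumptions 2.1 and 2.2. Put $L=\log(1/\varepsilon)$ and
$$\kappa=\max\Big\{1-\frac1D,\ \frac{D}{D+\rho}\Big\},\tag{1}$$
where $\rho$ describes the spatial decay of the filters that generate the prior. Theorem 4.1 gives a deterministic algorithm of cost $\exp(L^\kappa(\log L)^C)$. Theorem 4.2 shows, under the exponential time hypothesis, that no algorithm for the whole class has cost $\exp(o((L/\log L)^\kappa))$. The regularity of the prior does not enter $\kappa$.

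We retain the ratio form and the total degree index set of [16], but change the directions. Each dyadic cell is now a direction, and so is each long-range term of the prior. The index set is then enormous. We evaluate the sum over it by dynamic programming, without listing its elements.

Several ideas come from elsewhere.

- Shifted decompositions are due to Baker [5] and Arora [2], and shifts by multiples of $1/p$ to Chan [9]. The closest algorithmic precedent known to us is Zbarsky's subexponential enumeration of self-avoiding walks [24].
- The exponent $1-1/D$ is familiar from geometric optimization [19].
- Cancelling a determinant with anticommuting variables is the method of McKane and of Parisi and Sourlas; see [8].
- The lower bound uses the classical expression of a permanent as a complex Gaussian moment, together with the hardness result of [10].

The results have limits. They do not cover lognormal coefficients, point observations, or the product-form priors of [16]. The lower bound is a worst-case statement and says nothing about any single prior. The constants are large, and we make no claim of practical efficiency.

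Section 2 describes the problem and Section 3 its discretization. Section 4 presents the estimator and the two theorems, whose proofs occupy Sections 5 and 6. The appendices treat the discretization error and Matérn priors.

## 2 Motivating problem

Throughout, $D\ge2$, $\Omega=(0,1)^D$, and $|\cdot|$ is the maximum norm. The *cells of level $j$* are the sets $2^{-j}(k+[0,1)^D)$ with $k\in\mathbb Z^D$.

### 2.1 An elliptic Bayesian inverse problem

For a function $x$ on $\Omega$, let $u\in H_0^1(\Omega)$ solve
$$-\nabla\cdot(a\nabla u)=\mathsf f,\qquad a(z)=a_0(z)+a_1(z)\,g(x(z)).$$
Define the outputs
$$\mathcal G_0=\int_\Omega v_0\,a,\qquad \mathcal G_i=\int_\Omega v_i\,u\quad(1\le i\le n).$$
The likelihood is $\mathcal L(\mathcal G)=\exp(-\frac12(y-\mathcal G)^\top\Sigma(y-\mathcal G))$. The precision matrix $\Sigma$ is positive semidefinite, so some outputs may be unobserved. The quantity of interest $\varphi$ is a polynomial in $\mathcal G$.

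**Assumption 2.1.** The link $g:\mathbb R\to[-1,1]$ is not constant and extends to a bounded holomorphic function on a strip $|\operatorname{Im}\cdot|<\delta_0$. The functions $a_0,a_1,\mathsf f,v_0,\dots,v_n$ are constant on the cells of some level $j_0\ge 0$, and $a_0-|a_1|\ge\frac12$. These functions, the entries of $y$ and $\Sigma$, and the coefficients of $\varphi$ are bounded by a constant $C_0\ge1$.

An example of a link is $g=\tanh$. We call $K=2^{j_0}$ the *resolution of the data*.

### 2.2 Multiscale Gaussian priors

We use multiscale autoregressive priors in the spirit of [23], allowing interactions of unbounded range. Let $\xi_j(l)$, for $j\ge0$ and $l\in\mathbb Z^D$, be independent standard normal vectors in $\mathbb R^q$. Given $q\times q$ matrices $h(k)$ and $b_j(k,l)$, set $Y_{-1}=0$ and
$$Y_j(k)=\sum_l h(k-2l)Y_{j-1}(l)+\sum_l b_j(k,l)\xi_j(l),\qquad x(z)=\theta+\sum_{j\ge0}Y_j(\lfloor2^jz\rfloor)_1.\tag{2}$$
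Here $|\theta|\le1$, and the subscript $1$ selects the first component. Write $(SY)(k)=\sum_lh(k-2l)Y(l)$.

**Assumption 2.2.** There are $\rho,c_0>0$ and $\gamma\in(0,1]$ such that

- (a) $|h(k)|\le C_0e^{-c_0|k|^\rho}$ and $|b_j(k,l)|\le C_02^{-\gamma j}e^{-c_0|k-l|^\rho}$;
- (b) $\|S^m\|_{\ell^\infty\to\ell^\infty}\le C_02^{-\gamma m}$ for all $m\ge0$;
- (c) for $j>j_0$, the matrix $b_j(k,l)$ depends on $k$ and $l$ only through $k-l$.

The Gaussian vector $Y_j(k)$ has standard deviation $O((j+1)2^{-\gamma j})$. Hence the series for $x$ converges uniformly on $\Omega$, almost surely.

The simplest example is the Haar-type prior $h=0$, $b_j(k,l)=2^{-\gamma j}1_{k=l}$. It satisfies the assumption for every $\rho$. The next result is proven in Appendix B.

**Proposition 2.1.** *The Matérn field with spectral density $\sigma^2(\varkappa^2+\|\omega\|_2^2)^{-\nu-D/2}$, where $\sigma,\varkappa,\nu>0$, has a representation (2) satisfying Assumption 2.2 for each $\rho\in(0,1)$. If $\sigma,\varkappa,\nu,\rho$ are rational, the filters are computable in the sense of Section 2.3.*

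### 2.3 Cost

Cost means bit operations. The real data, the filters and the values of $g$ are supplied by routines whose running time is polynomial in the number of digits requested and the magnitudes of their arguments.

We fix $D,\rho,\gamma,c_0,C_0,q,g$, the number $n\ge1$, and a positive bound on the degree of $\varphi$. An *instance* is any choice of the remaining data satisfying Assumptions 2.1 and 2.2. Constants $c,C>0$ do not depend on the instance and may change between occurrences. We always assume that $L=\log(1/\varepsilon)$ is large and that $L\ge K$. For a fixed instance this holds for all small $\varepsilon$.

## 3 Computational methodology

For a large constant $C_1$, set
$$J=M=\lceil C_1L\rceil,\qquad R=\lceil L^{3/\rho}\rceil,\qquad W=\lceil(\log L)^{2/\rho}\rceil .$$

### 3.1 Truncation of the prior

**Lemma 3.1.** *Run recursion (2) with inputs whose components lie in a Banach space and have norm at most $A$. Then $\|Y_j(k)\|\le CAL2^{-\gamma j}$ for $j\le J$. Suppose that at each level $j$ the operators $S$ and $b_j$ are perturbed by operators of norm at most $\delta$ and $\delta2^{-\gamma j}$ respectively, with $\delta\le L^{-2}$. Then $Y_j(k)$ changes by at most $CAL^2\delta2^{-\gamma j}$.*

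*Proof.* The norm in Assumption 2.2(b) is a maximal absolute row sum, so the bound also holds for Banach-valued sequences. The first claim follows from $Y_j=\sum_{i\le j}S^{j-i}b_i\xi_i$. On expanding it, a product of $m\le J$ perturbed copies of $S$ differs from $S^m$ by at most
$$C_02^{-\gamma m}\big((1+2^\gamma C_0\delta)^m-1\big)\le CL\delta2^{-\gamma m}.$$
This gives the second claim. ∎

The *range* of a term in (2) is $|k-2l|$ in the first sum and $|k-l|$ in the second. From now on we delete the terms of range greater than $R$, and we clip each component of each $\xi_j(l)$ to $[-L,L]$. Define
$$X_{-1}=\theta,\qquad X_j(k)=X_{j-1}(\lfloor k/2\rfloor)+Y_j(k)_1 .\tag{3}$$
By Lemma 3.1, $|Y_j|\le CL^22^{-\gamma j}$ and $|X_j|\le CL^2$ for $j\le J$.

Chebyshev interpolation on $[-2L^3,2L^3]$ gives a real polynomial $\tilde g$ of degree $O(L^4)$ such that $|\tilde g-g|\le e^{-2L}$ on the rectangle $|\operatorname{Re}\cdot|\le L^3$, $|\operatorname{Im}\cdot|\le\delta_0/4$. Put $a^{-1}=0$ and
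$$a^j(z)=a_0(z)+a_1(z)\,\tilde g\big(X_j(\lfloor2^jz\rfloor)\big),\qquad0\le j\le J.$$
Superscripts on $a$ always denote levels.

### 3.2 Multilevel finite elements

A *site* is a pair $\sigma=(j,k)$ with $0\le j\le J$ and $k\in\mathbb Z^D$. It has level $j_\sigma=j$, position $z_\sigma=2^{-j}k$ and cell $T_\sigma=z_\sigma+[0,2^{-j})^D$. For $j\ge1$ its parent is $(j-1,\lfloor k/2\rfloor)$.

Let $\Lambda$ be the set of sites with position in $\Omega$. For $\lambda=(j,k)\in\Lambda$, let $\phi_\lambda$ be the multilinear hat function of mesh width $2^{-j}$ at $z_\lambda$, scaled to have height $2^{j(D-2)/2}$. These functions span the finite element space $V_J$. We use the standard norm equivalence [7, 21]: uniformly in $J$ and $v\in V_J$,
$$\|\nabla v\|_{L^2}^2\asymp\min\Big\{\sum_\lambda w_\lambda^2:\ v=\sum_\lambda w_\lambda\phi_\lambda\Big\}.$$
Define
$$\mathbf A_{\lambda\mu}=\int a^J\nabla\phi_\lambda\cdot\nabla\phi_\mu,\qquad\mathbf f_\lambda=\int\mathsf f\phi_\lambda,\qquad\mathbf v_{i,\lambda}=\int v_i\phi_\lambda .$$
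By the equivalence, the nonzero eigenvalues of $\mathbf A$ lie in $[c,1/\omega]$ for a fixed rational $\omega>0$. The vectors $\mathbf f$ and $\mathbf v_i$ are orthogonal to the kernel of $\mathbf A$. Their level-$j$ parts have Euclidean norm at most $C2^{-j}$.

With $\hat t=\omega t/(1-t)$, define the power series $\mathcal G_0(t)=t\int v_0a^J$ and
$$\mathcal G_i(t)=\omega t\sum_{m\ge0}t^m\,\mathbf v_i^\top(I-\omega\mathbf A)^m\mathbf f=\hat t\,\mathbf v_i^\top(I+\hat t\mathbf A)^{-1}\mathbf f,\qquad 1\le i\le n.\tag{4}$$
These are holomorphic and bounded by $C$ on a disc $|t|\le1+c$. At $t=1$ they equal the Galerkin outputs.

Let $F$ be either of the entire functions $\mathcal L$ and $\varphi\mathcal L$. Its Taylor coefficients $F_\beta$ at the origin satisfy $\sum_\beta|F_\beta|\le C$. Writing $[t^m]$ for the coefficient of $t^m$, set
$$Z(F)=\mathbb E\sum_{m\le M}[t^m]\,F(\mathcal G(t)).\tag{5}$$

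**Proposition 3.1.** *If $C_1$ is large enough, then $|Z(F)-\int F(\mathcal G)\,d\pi_0|\le Ce^{-2L}$.*

The proof is in Appendix A.

## 4 A deterministic multi-index ratio estimator

### 4.1 Formulation

Call a site $(j,k)$ *active* if its position is within $2R2^{-j}$ of $\Omega$. The truncated recursion at an active site uses values of $Y_{j-1}$ only at active sites. There are two kinds of *direction*.

**Links.** A link $e$ is a term of (2), at an active site $(j,k)$, whose range $r_e$ lies in $(W,R]$. Its *anchor* is $(j,k)$. Its *target* is $(j-1,l)$ for an $h$-term and $(j,l)$ for a $b$-term.

**Local directions.** There is one for each site $\sigma=(j,k)$ with $T_\sigma\subset[0,1)^D$, and its anchor is $\sigma$. We split $\mathbf A=\sum_\sigma\mathbf A^\sigma$ by setting
$$\mathbf A^\sigma_{\lambda\mu}=\begin{cases}\int a^j\,\nabla\phi_\lambda\cdot\nabla\phi_\mu&\text{if }\lambda=\sigma,\ j_\mu\le j,\ \text{ or }\ \mu=\sigma,\ j_\lambda<j,\\ \int_{T_\sigma}(a^j-a^{j-1})\,\nabla\phi_\lambda\cdot\nabla\phi_\mu&\text{if }j_\lambda,j_\mu<j,\\0&\text{otherwise.}\end{cases}$$

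Give each direction $e$ a switch $\zeta_e$. Multiply each link term in (2) by its switch, so that $X_j$, $a^j$ and $\mathbf A^\sigma$ become polynomials in the link switches. Multiply $\mathbf f_\lambda$ and $\mathbf v_{i,\lambda}$ by $\zeta_\lambda$, and define the formal power series
$$\mathcal G_i(t;\zeta)=\hat t\,\mathbf v_i(\zeta)^\top\Big(I+\hat t\sum_\sigma\zeta_\sigma\mathbf A^\sigma\Big)^{-1}\mathbf f(\zeta),\qquad\mathcal G_0(t;\zeta)=t\sum_\sigma\zeta_\sigma\int_{T_\sigma}v_0\,(a^{j_\sigma}-a^{j_\sigma-1}).\tag{6}$$
When all switches equal $1$, we recover $\mathcal G(t)$.

A *multi-index* $\alpha$ is a set of directions. Let $Z_\alpha(F)$ be (5) evaluated at $\zeta=1_\alpha$. The mixed differences
$$\Delta Z_\alpha(F)=\sum_{\alpha'\subset\alpha}(-1)^{\#(\alpha\setminus\alpha')}Z_{\alpha'}(F)$$
satisfy $Z(F)=\sum_\alpha\Delta Z_\alpha(F)$.

To define the degree of $\alpha$, we specify which sites each object *needs*.

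- A local direction $\sigma=(j,k)$ needs the sites of levels $j$ and $j-1$ within $3\cdot2^{-j}$ of $z_\sigma$.
- A link needs its anchor. If it is an $h$-term, it also needs its target.
- A site $(j,k)$ with $j\ge1$ needs the sites $(j-1,l)$ with $|k-2l|\le W$.

Let $\mathcal T(\alpha)$ be the set of sites needed, directly or indirectly, by the directions in $\alpha$. Put $r_e=W$ for local directions, and define
$$\|\alpha\|=\lceil W^\rho\rceil\,\#\mathcal T(\alpha)+\sum_{e\in\alpha}\lceil r_e^\rho\rceil .$$
For a large constant $C_2$, let $N=\lceil C_2W^{D+\rho}L\log L\rceil$. The total degree index set and the estimator are
$$\mathcal I=\{\alpha:\|\alpha\|\le N\},\qquad\widehat\varphi=\frac{\sum_{\alpha\in\mathcal I}\Delta Z_\alpha(\varphi\mathcal L)}{\sum_{\alpha\in\mathcal I}\Delta Z_\alpha(\mathcal L)} .\tag{7}$$

### 4.2 Main results

**Theorem 4.1.** *Assume Assumptions 2.1 and 2.2, and let $\kappa$ be given by (1). There are a constant $C$ and a deterministic algorithm with the following property. For every instance and every $\varepsilon$ with $L=\log(1/\varepsilon)\ge\max\{K,C\}$, the algorithm returns $\pi(\varphi)$ with error at most $\varepsilon$, at cost at most*
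$$\exp\big(L^\kappa(\log L)^C\big).$$

*Proof.* By Proposition 3.1 and Lemma 5.2, the two sums in (7) are within $Ce^{-2L}$ of $\int\varphi\mathcal L\,d\pi_0$ and $\int\mathcal L\,d\pi_0$. By Lemmas 5.3 and 5.4, they can be evaluated to accuracy $e^{-2L}$ at cost $\exp(N^\kappa(\log L)^C)$, and $N\le L(\log L)^C$. Uniform ellipticity gives $|\mathcal G|\le C$, so $\mathcal L\ge c$ and $|\varphi|\le C$. The ratio therefore has error at most $Ce^{-2L}\le\varepsilon$. ∎

Taking $\rho$ close to $1$ in Proposition 2.1 gives the following.

**Corollary 4.1.** *Assume Assumption 2.1, and let the prior be a Matérn field with rational parameters and any smoothness $\nu>0$. For every $\delta>0$ and all sufficiently small $\varepsilon$, $\pi(\varphi)$ can be computed to accuracy $\varepsilon$ at cost $\exp(L^{D/(D+1)+\delta})$.*

The exponential time hypothesis (ETH) [15] asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(e^{cm})$. Its randomized version asserts the same for bounded-error randomized algorithms.

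**Theorem 4.2.** *Assume ETH, and fix the constants of Section 2.3 arbitrarily. No deterministic algorithm computes $\pi(\varphi)$ to accuracy $\varepsilon$, for all instances with $K\le L$, at cost*
$$\exp\big(o((L/\log L)^\kappa)\big).$$
*This holds even if $a_0=\mathsf f=v_1=1$, only $\mathcal G_1=\int u$ is observed, the noise has unit variance, and $\varphi=\mathcal G_1$. Under the randomized version of ETH, the same is true of randomized algorithms with root mean square error $\varepsilon$.*

**Remark 4.1.** The two terms in (1) cross at $\rho=D/(D-1)$. Above this value the cost is governed by the area of a cut through the domain. Below it, the long-range terms of the prior dominate. For $D=2$ and $\rho\ge2$, the upper bound is $\exp(\sqrt L\,(\log L)^C)$, and the square root is optimal under ETH.

## 5 Proofs relating to Theorem 4.1

### 5.1 Decay of the mixed differences

**Lemma 5.1.** *Let $\sigma_0=(0,0),\sigma_1,\dots,\sigma_p$ be sites with levels $j_i$ and positions $z_i$. Attach each $\sigma_i$, $i\ge1$, to an earlier site $\sigma_{i'}$, and put*
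$$d_i=1+(j_i-j_{i'})_++\log_2\big(1+2^{\min(j_i,j_{i'})}|z_i-z_{i'}|\big).$$
*Then these sites and all their ancestors number at most $C(1+\sum_id_i)$.*

*Proof.* Fix a level $m\ge0$ and consider the listed sites of level at least $m$. Keep those attachments between them for which $|z_i-z_{i'}|\le2^{-m}$, and draw them as segments. A component of total length $\ell$ meets at most $C(1+2^m\ell)$ cells of level $m$.

The first site of a component is either $\sigma_0$, which requires $m=0$, or a site whose attachment was discarded. A given $\sigma_i$ is of the second kind for at most $d_i$ values of $m$. Also, the sum of $2^m|z_i-z_{i'}|$ over the levels at which its attachment is kept is at most $2$. Summing over $m$ proves the claim. ∎

**Lemma 5.2.** *If $C_2$ is large enough, then $\sum_{\alpha\notin\mathcal I}|\Delta Z_\alpha(F)|\le e^{-2L}$.*

*Proof.* Fix the clipped noise. All the estimates below are uniform in it.

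*Step 1: links.* For a polynomial $P$ in the link switches, let $\|P\|_*$ be the sum of the absolute values of its coefficients, with each factor $\zeta_e$ weighted by $\exp(c_0r_e^\rho/2)$. This norm is submultiplicative.

Since $r_e>W$, inserting the switches in (2) is a perturbation as in Lemma 3.1 with $\delta\le\exp(-c\log^2L)$. Hence
$$\|Y_j(k)\|_*\le CL^22^{-\gamma j},\qquad\big\|X_j(k)-X_j(k)|_{\zeta=1}\big\|_*\le\delta_0/8 .$$
The value $X_j(k)|_{\zeta=1}$ is real and at most $CL^2$ in modulus. Expand $\tilde g$ about it and use Cauchy's estimates. This shows that $\tilde g$ and $\tilde g'$ have norm at most $C$ at each $X_j(k)$, and also at convex combinations of these. Thus, pointwise on $\Omega$,
$$\|a^j\|_*\le C,\qquad\|a^j-a^i\|_*\le CL^22^{-\gamma i}\quad(i\le j).\tag{8}$$

*Step 2: the stiffness matrix.* We claim that the matrix
$$\mathbf M_{\lambda\mu}=\sum_\sigma2^{\gamma(j_\sigma-\min(j_\lambda,j_\mu))/4}\,\|\mathbf A^\sigma_{\lambda\mu}\|_*$$
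has Euclidean operator norm at most $L^C$. There are $O(L^3)$ triples of levels, so it suffices to treat fixed $j_\lambda=l$, $j_\mu=m$ and $j_\sigma=j$. We take $l\le m$, the other case being symmetric.

The hat functions of one level have bounded overlap. Hence, for any measurable set $\mathcal N$ and vectors $w,w'$ supported on levels $l,m$,
$$\sum_{\lambda,\mu}|w_\lambda||w'_\mu|\int_{\mathcal N}|\nabla\phi_\lambda||\nabla\phi_\mu|\le C\max_{j_\lambda=l}\|\nabla\phi_\lambda\|_{L^2(\mathcal N)}\,\|w\|_2\|w'\|_2.\tag{9}$$
If $j>m$, then (8) and (9) bound the unweighted block by $CL^22^{-\gamma j}$, which absorbs the weight.

If $j=m$, put $i=\lceil(l+m)/2\rceil$. When $i<j_0$, the weight is at most $K\le L$ and the unweighted block is bounded by $C$. When $i\ge j_0$, write $a^m=a^i+(a^m-a^i)$. The second part contributes at most $CL^22^{-\gamma(m-l)/2}$.

For the first part, $a^i$ is constant and $\phi_\lambda$ is harmonic on each cell of level $i$. So $\int a^i\nabla\phi_\lambda\cdot\nabla\phi_\mu=0$ unless $z_\mu$ lies on a face of level $i$. Apply (9) with $\mathcal N$ the $2^{-m}$-neighbourhood of these faces. The contribution is at most $C2^{(i-m)/2}\le C2^{-(m-l)/4}$. Both parts absorb the weight, which proves the claim.

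*Step 3: expansion into terms.* For $i\ge1$, the series (6) is a sum, over $p\ge0$ and sequences of sites, of the products
$$(-1)^p\,\hat t^{\,p+1}\,\zeta_{\lambda_0}\mathbf v_{i,\lambda_0}\ \zeta_{\sigma_1}\mathbf A^{\sigma_1}_{\lambda_0\lambda_1}\cdots\zeta_{\sigma_p}\mathbf A^{\sigma_p}_{\lambda_{p-1}\lambda_p}\ \zeta_{\lambda_p}\mathbf f_{\lambda_p}.$$
Expand each product into monomials in $t$ and $\zeta$, and call the results *terms*. The *length* of a term is
$$p+1+j_{\lambda_0}+\sum_{m=1}^p(j_{\sigma_m}-j_{\lambda_{m-1}})+\sum_{\text{link factors }e}r_e^\rho .$$
For a term of $\mathcal G_0$ arising from $\sigma$, the length is $1+j_\sigma+\sum_e r_e^\rho$.

Take $c$ small and $t_0=L^{-C}$ with $C$ large. By Step 2, (8) and the decay of $\mathbf f$ and $\mathbf v_i$, the terms of each $\mathcal G_i$ satisfy
$$\sum|\text{coefficient}|\;t_0^{\deg_t}\,e^{c\cdot\text{length}}\le1.$$
Terms of $F(\mathcal G)$ are products of such terms, and we let their lengths add. Those of degree at most $M$ in $t$ then satisfy
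$$\sum|\text{coefficient}|\,e^{c\cdot\text{length}}\le t_0^{-M}\sum_\beta|F_\beta|\le e^{CL\log L}.\tag{10}$$

*Step 4: length controls degree.* Consider a nonzero term whose set of switches is $\alpha$. We list sites as in Lemma 5.1. In each factor, attach $\lambda_0$ (or $\sigma$) to the origin, $\sigma_m$ to $\lambda_{m-1}$, and $\lambda_m$ to $\sigma_m$. Consecutive supports meet, so the sum of the corresponding $d_i$ is at most $C$ times the length.

A site of level $m$ that is needed, directly or indirectly, by a given site or local direction lies within $CW2^{-m}$ of it. By (2) and (3), the link factors can be ordered so that each anchor is either the target of an earlier link, or is needed by such a target or by a listed local direction. Attach each anchor accordingly, and attach its target to it. For a link $e$ this adds at most $C\log r_e\le Cr_e^\rho$ to $\sum d_i$, because $r_e>W$.

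Every site of $\mathcal T(\alpha)$ is within $CW$ mesh widths of a site of its own level that is listed or is an ancestor of a listed site. Lemma 5.1 therefore gives
$$\|\alpha\|\le CW^{D+\rho}\cdot\text{length}.$$

Finally, $\Delta Z_\alpha(F)$ is the expected sum of the coefficients of those terms in (10) whose set of switches is exactly $\alpha$. If $\|\alpha\|>N$, these terms have length at least $(C_2/C)L\log L$. The lemma follows from (10). ∎

### 5.2 A local formula for the mixed differences

Let $\mathcal R$ be the ring of real polynomials in $t$ and $s=(s_0,\dots,s_n)$, modulo monomials of degree greater than $M$ in $t$ or in $s$. Put
$$\mathcal Z_\alpha=\mathbb E\exp\big(s\cdot\mathcal G(t;1_\alpha)\big)\in\mathcal R.$$
Since $\mathcal G$ has no constant term in $t$, the linear map $t^ms^\beta\mapsto\beta!\,F_\beta$ sends $\mathcal Z_\alpha$ to $Z_\alpha(F)$. So it suffices to compute $\sum_{\alpha\in\mathcal I}\Delta\mathcal Z_\alpha$.

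We use polynomials in even (commuting) and odd (anticommuting) variables. To *integrate a pair* $(\psi,\psi^*)$ of variables of the same parity is to apply the rule
$$\langle\psi^a\psi^{*b}\rangle=a!\,1_{a=b}.$$
This operation preserves parity, so different pairs can be integrated in any order. We need two identities. First, if $\Xi$ has the parity of $\psi$ and contains neither variable of the pair, then
$$\langle P(\psi)\exp(\psi^*\Xi)\rangle=P(\Xi).\tag{11}$$
Second, take even pairs $(w_\lambda,\bar w_\lambda)$, odd pairs $(\eta_\lambda,\bar\eta_\lambda)$, and a matrix $\mathbf B$ divisible by $t$. Then, as formal series,
$$\big\langle\exp\big(\bar w^\top\mathbf Bw+\bar\eta^\top\mathbf B\eta+\bar w^\top\mathbf f+\mathbf v^\top w\big)\big\rangle=\exp\big(\mathbf v^\top(I-\mathbf B)^{-1}\mathbf f\big).\tag{12}$$
Indeed, the even pairs have the moments of standard complex Gaussians, and give the right side times $\det(I-\mathbf B)^{-1}$. The odd pairs give $\det(I-\mathbf B)$; see [8].

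**States.** Put $U_j=\sum_{j_\lambda\le j}w_\lambda\phi_\lambda$, and define $\bar U_j,\Theta_j,\bar\Theta_j$ in the same way from $\bar w,\eta,\bar\eta$. For $\sigma=(j,k)$, with $\phi_\sigma=0$ if $\sigma\notin\Lambda$,
$$\bar w^\top\mathbf A^\sigma w=\int a^j\,\nabla(\bar w_\sigma\phi_\sigma)\cdot\nabla U_j+\int a^j\,\nabla\bar U_{j-1}\cdot\nabla(w_\sigma\phi_\sigma)+\int_{T_\sigma}(a^j-a^{j-1})\nabla\bar U_{j-1}\cdot\nabla U_{j-1}.\tag{13}$$
The same formula holds for the odd variables.

The *state* $\Psi_\sigma$ consists of $X_j(k)$, $Y_j(k)$ and the values of $U_j,\bar U_j,\Theta_j,\bar\Theta_j$ at $z_\sigma$. By (2), (3) and multilinear interpolation, the states obey an affine recursion
$$\Psi_\sigma=\Xi_\sigma+\sum_{\text{links }e\text{ anchored at }\sigma}\zeta_e\,\Xi_e .$$
Here $\Xi_e$ is the link term. The expression $\Xi_\sigma$ involves the states at the sites needed by $\sigma$, the level-$j$ noise within range $W$, and $w_\sigma,\bar w_\sigma,\eta_\sigma,\bar\eta_\sigma$. Its $X$-component also involves $Y_j(k)$.

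We now regard the components of $\Psi_\sigma$ as independent variables, paired with new variables $\Psi^*_\sigma$. For a link $e$ anchored at $\sigma$, set $V_e=\Psi_\sigma^*\cdot\Xi_e$. For a local direction $\sigma=(j,k)$, set
$$V_\sigma=-\hat t\,\big(\bar w^\top\mathbf A^\sigma w+\bar\eta^\top\mathbf A^\sigma\eta\big)+\hat t\,\mathbf f_\sigma\bar w_\sigma+\sum_{i=1}^ns_i\mathbf v_{i,\sigma}w_\sigma+s_0t\int_{T_\sigma}v_0(a^j-a^{j-1}).$$
Through (13), this is a polynomial in the variables at the sites needed by the direction $\sigma$.

**Markers.** Give each site two further even variables $\mathsf n_\sigma$ and $\mathsf o_\sigma$. Set $\langle\mathsf n_\sigma^a\mathsf o_\sigma^b\rangle=1$ if $a=b=0$, or if $a\ge1$ and $b=1$, and set it to $0$ otherwise. To *integrate a site* is to integrate its pairs, apply this rule, and average over its clipped noise. For a direction or site $e$, let $\mathsf n(e)$ be the product of the $\mathsf n_\sigma$ over the sites it needs directly.

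**Items.** An *item* is either a direction or a *helper*. There is one helper anchored at each active site $\sigma$, and it has range $W$. The factors of the items are
$$\Phi_e=\mathsf n(e)\,(e^{V_e}-1)\quad\text{for a direction},\qquad\Phi_e=\mathsf o_\sigma\,\mathsf n(\sigma)\exp(\Psi^*_\sigma\cdot\Xi_\sigma)\quad\text{for the helper at the site }\sigma .$$
All these factors are even. For a set $\mathsf c$ of items define
$$\operatorname{Val}(\mathsf c)=\Big\langle\prod_{e\in\mathsf c}\Phi_e\Big\rangle,\qquad\|\mathsf c\|=\sum_{e\in\mathsf c}\lceil r_e^\rho\rceil,$$
where every site is integrated.

**Lemma 5.3.** *Let $\alpha$ be the set of directions in $\mathsf c$. If the helpers in $\mathsf c$ are exactly those at $\mathcal T(\alpha)$, then $\operatorname{Val}(\mathsf c)=\Delta\mathcal Z_\alpha$. Otherwise $\operatorname{Val}(\mathsf c)=0$. Consequently*
$$\sum_{\alpha\in\mathcal I}\Delta\mathcal Z_\alpha=\sum_{\|\mathsf c\|\le N}\operatorname{Val}(\mathsf c).\tag{14}$$

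*Proof.* The markers give zero unless the sites with a helper are exactly the sites needed by some item of $\mathsf c$. A helper needs only sites of the previous level. By downward induction on the level, this condition says that the helpers are those at $\mathcal T(\alpha)$.

In that case, expand $\prod_{e\in\alpha}(e^{V_e}-1)$ as a signed sum over $\alpha'\subset\alpha$. In each summand, integrate the state pairs from level $J$ to level $0$, taking $X$ before $Y$. By (11), this substitutes the recursion with exactly the links of $\alpha'$ switched on. Then (12), with $\mathbf B=-\hat t\sum_{\sigma\in\alpha'}\mathbf A^\sigma$, gives $\exp(s\cdot\mathcal G(t;1_{\alpha'}))$. Averaging over the noise gives $\mathcal Z_{\alpha'}$. ∎

A product of more than $2M$ of the local polynomials $V_\sigma$ vanishes over $\mathcal R$, and affine substitutions do not raise degrees. So a monomial containing a component of some $\Psi^*_\sigma$ to a power above $2M(\deg\tilde g+2)$ contributes nothing. We delete such monomials from the factors.

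The *scope* of an item is its anchor together with the sites whose variables occur in its factor. The items now have three properties.

- **(I1)** An item with anchor of level $j$ has range $2\le r\le R$. Its scope has at most $CW^D$ sites, all of level $j$ or $j-1$ and within $r2^{-j}$ of the anchor.
- **(I2)** Each site has $O(1)$ variables and anchors at most $L^C$ items. Each factor has degree at most $L^C$.
- **(I3)** If $\operatorname{Val}(\mathsf c)\ne0$, then every ancestor of an anchor of $\mathsf c$ is itself an anchor of $\mathsf c$.

### 5.3 Summation over the index set

**Lemma 5.4.** *The sum (14) can be computed, to any accuracy $\exp(-L^{O(1)})$, at cost $\exp(N^\kappa(\log L)^C)$.*

*Proof.* Put $\varpi=\min\{1/(D-1),\rho/D\}$ and $\tau=N^\kappa$. Then $\kappa=1/(1+\varpi)$, so $N\tau^{-\varpi}=\tau$. Choose an odd integer $p$ with $\tau^{1/(D-1)}\le p\le3\tau$. Choose a power of two $H$, with $\tau\le H\le L^C$, such that all scopes lie in $(-H,H)^D$.

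*Step 1: shifts.* For $\iota\in\{0,\dots,p-1\}$, the *walls of level $i\in\mathbb Z$* are the hyperplanes on which some coordinate lies in $-H-H\iota/p+2^{-i}\mathbb Z$. Every wall of level $i$ is a wall of all higher levels. Put
$$d(r)=\Big\lfloor\frac{\log_2(\tau/r)}{D-1}\Big\rfloor\le\log_2\tau .$$
An item of range $r$ with anchor of level $j$ is *cut* by the shift $\iota$ if its anchor is within $r2^{-j}$ of a wall of level $j-d(r)$.

The number $2^{j-d(r)}H$ is an integer power of two and $p$ is odd. So, as $\iota$ varies, the walls of level $j-d(r)$ take $p$ equally spaced offsets. The fraction of shifts that cut the item is therefore at most
$$\min\Big\{1,\ D\Big(2r2^{-d(r)}+\frac1p\Big)\Big\}\le C\min\Big\{1,\Big(\frac{r^D}{\tau}\Big)^{1/(D-1)}\Big\}\le Cr^\rho\tau^{-\varpi}.$$
Hence, whenever $\|\mathsf c\|\le N$, some shift cuts at most $\tau_1=C\tau$ items of $\mathsf c$.

Introduce even variables $\mathsf y,\mathsf y_0,\dots,\mathsf y_{p-1}$, and work modulo $\mathsf y^{N+1}$. Set
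$$\widehat\Phi_e=\Phi_e\;\mathsf y^{\lceil r_e^\rho\rceil}\prod_{\iota\text{ cuts }e}\mathsf y_\iota,\qquad\mathcal P=\sum_{\mathsf c}\Big\langle\prod_{e\in\mathsf c}\widehat\Phi_e\Big\rangle .$$
The sum (14) is the sum of the coefficients of $\mathcal P$. Every monomial of $\mathcal P$ has degree at most $\tau_1$ in some $\mathsf y_\iota$. It therefore suffices to compute, for each fixed $\iota$, the coefficients of degree at most $\tau_1$ in $\mathsf y_\iota$. We fix $\iota$ for the rest of the proof.

*Step 2: boxes and free sites.* Repeatedly bisect the cube $[-H-H\iota/p,\,3H-H\iota/p)^D$ in all coordinates. A box of side $2^{-i}$ has level $i$. A site *belongs* to such a box if its position lies in the box and its level is at least $i$. An item is *owned* by the smallest box to which its whole scope belongs.

Let an item of range $r$, with anchor of level $j$, be owned by a box $B$ of level $i$. Then
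$$\text{its anchor is within }r2^{-j}\text{ of a wall of level }i+1.\tag{15}$$
Indeed, either its scope has positions in two children of $B$, or its scope contains a site of level $i$, in which case $j\le i+1$.

Put $\varrho_m=\tau2^{-(D-1)m}$. A site of level $j$ in $B$ is *free for $B$* if $\varrho_{j-i}\ge1$ and it lies within $2\varrho_{j-i}2^{-j}$ of a wall of level $i+1$. There are $O(\tau)$ free sites on each of $O(\log\tau)$ levels. A site that is free for $B$ and belongs to a child $B'$ is also free for $B'$.

An item owned by $B$ is *ordinary* if its whole scope is free for $B$, and *exceptional* otherwise. Every exceptional item is cut. For if an owned item is not cut, then (15) forces $j-d(r)\le i$. This gives $r\le\varrho_{j-i}$, so its scope is free.

*Step 3: a recursion over boxes.* Let $\Gamma$ be a set of sites of $B$. Write $\langle\cdot\rangle_{B,\Gamma}$ for integration of all sites of $B$ that are neither in $\Gamma$ nor free for $B$. Define
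$$P(B,\Gamma)=\sum_{\mathsf c}\Big\langle\prod_{e\in\mathsf c}\widehat\Phi_e\Big\rangle_{B,\Gamma},$$
where $\mathsf c$ runs over the sets of items whose scopes belong to $B$. Then $P=1$ for boxes of level above $J$, and
$$P(B,\Gamma)=\sum_E\Big\langle\prod_{e\in E}\widehat\Phi_e\prod_{e\text{ ordinary}}(1+\widehat\Phi_e)\prod_{B'}P\big(B',(\Gamma\cup\operatorname{scope}E)\cap B'\big)\Big\rangle_{B,\Gamma}.\tag{16}$$
Here $E$ runs over the sets of exceptional items owned by $B$, the second product is over the ordinary items owned by $B$, and $B'$ runs over the children. The identity holds because a site integrated within a child occurs in no other factor. We obtain $\mathcal P$ from the root box with $\Gamma=\emptyset$, by integrating its free sites.

*Step 4: pruning.* Let $B$ have level $i$ and put $i_+=\max\{i,0\}$. Let $o_B$ be the lexicographically first site of level $i_+$ in $B$. On the sites of level at least $i_+$, form a graph by joining two sites if their levels differ by at most one and their positions differ by at most $10(H+R)$ mesh widths of the finer level. This graph has degree at most $L^C$.

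Put $\tau_2=C\tau_1(W^D+\log L)$. Call a set of sites *small for $B$* if it lies in a connected set of at most $\tau_2$ sites containing $o_B$. Such a connected set is traced by a walk of at most $2\tau_2$ steps. So there are at most $L^{C\tau_2}$ small sets, and they can be listed within a bound of the same form.

We prune (16) as follows. Keep only those $E$ for which $\#E\le\tau_1$ and $\Gamma\cup\operatorname{scope}E$ is small for $B$. In particular, the value is zero if $\Gamma$ is not small. When unrolled, the pruned recursion sums over a subfamily of the sets $\mathsf c$, counting each once with its correct value. We must show that this subfamily contains every $\mathsf c$ that has $\operatorname{Val}(\mathsf c)\ne0$ and at most $\tau_1$ cut items.

Fix such a $\mathsf c$ and a box $B$ of level $i$. The set $\Gamma\cup\operatorname{scope}E$ arising at $B$ consists of the sites of $B$ in the scopes of exceptional items of $\mathsf c$ owned by $B$ or its ancestors. There are at most $\tau_1$ such items. By (15), each has its anchor within $r2^{-j}$ of a wall of level $i+1$.

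Enlarge this set by $o_B$, by the anchors of those items whose scopes meet $B$, and by the ancestors of these anchors of level at least $i_+$. The result is connected. To bound its size, consider an ancestor of level $j'$ with
$$i+1+\log_2\tau\le j'\le j-\log_2r .$$
It lies within $2\cdot2^{-j'}$ of a wall of level $i+1$. By (I3) it anchors an item of $\mathsf c$, and that item is cut. So there are at most $\tau_1$ such ancestors in total. Each anchor contributes only $O(\log L)$ other ancestors. The enlarged set thus has at most $\tau_2$ sites, as required.

*Step 5: cost.* Each polynomial in the pruned recursion has degree at most $L^C$ in $O(\tau_2)$ variables. Given the tables of its children, the table of $P(B,\Gamma)$ for all small $\Gamma$ therefore takes $L^{C\tau_2}$ arithmetic operations.

There are only $L^C$ boxes of level at most $j_0$, since $K\le L$. Consider two boxes of the same level $i>j_0$. Suppose they differ by an element of $2^{-i}H\mathbb Z^D$, and that this translation matches $1_\Omega$ and the piecewise constant data within distance $3R2^{-i}$ of them. By Assumption 2.2(c), the translation preserves the items and their factors. It also preserves free sites, small sets, and the property of being cut by any given shift. So the two tables agree after relabelling.

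In each coordinate, a box is either within $O(R)$ box widths of one of the $K+1$ grid hyperplanes, or lies in one of the $K+2$ gaps that they determine. In a gap, only its index modulo $H$ matters. Hence $L^C$ tables per level suffice, and the total number of operations is $L^{C\tau_2}\le\exp(N^\kappa(\log L)^C)$.

It remains to count bits. When fully expanded, (14) is a sum of at most $\exp(L^C)$ products. Each product has at most $L^C$ factors different from $1$, which are coefficients of the $\Phi_e$ or single-site moments, each bounded by $\exp(L^C)$. So it suffices to round these numbers to $L^{O(1)}$ binary digits. We keep integers exact and round translates identically, which preserves (I3) and the equality of tables. The recursion then runs exactly on dyadic rationals with $L^{O(1)}$ digits. ∎

## 6 Proofs relating to Theorem 4.2

We use the following result of Dell, Husfeldt, Marx, Taslaman and Wahlén [10]. Under ETH, the permanent of a matrix with entries in $\{-1,0,1\}$, of which $n_0$ are nonzero, cannot be computed in time $\exp(o(n_0))$. They prove this under the weaker counting version of ETH. Their reduction is deterministic, so it also excludes randomized algorithms under the randomized version of ETH.

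Let $P$ be an $m\times m$ matrix with entries in $\{-1,0,1\}$, where $m\ge3$ is odd. Let $\mathsf z_i$ and $\mathsf w_i$, for $i\in\mathbb Z/m\mathbb Z$, be complex variables whose real and imaginary parts form a standard normal vector $\xi\in\mathbb R^{4m}$. Define the real quartic form
$$Q(\xi)=2\operatorname{Re}\sum_i\bar{\mathsf z}_{i-1}\mathsf z_i\,\bar{\mathsf w}_i\sum_jP_{ij}\mathsf w_j .$$

**Lemma 6.1.** *The $m$-th cumulant of $Q$ equals $2\cdot4^m\,m!\operatorname{per}P$.*

*Proof.* In the expansion of $\mathbb EQ^p$, suppose the $i$-th summand is chosen $n_i$ times and its conjugate $n_i'$ times. By rotation invariance of the $\mathsf z_i$, the expectation vanishes unless $n_i-n_i'$ has a common value $f$. In that case $p\equiv mf\pmod 2$ and $p\ge m|f|$.

So the odd moments of order less than $m$ vanish. For $p=m$ we must choose every summand once, or every conjugate once. Therefore
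$$\mathbb EQ^m=2\,m!\;\mathbb E\prod_i|\mathsf z_i|^2\;\mathbb E\prod_i\Big(\bar{\mathsf w}_i\sum_jP_{ij}\mathsf w_j\Big)=2\cdot4^m\,m!\operatorname{per}P.$$
Every partition of an $m$-set into two or more blocks has an odd block of size less than $m$. Hence the cumulant equals the moment. ∎

Call $P$ *local* if its indices can be placed on a $D$-dimensional grid of side $O(m^{1/D})$, with $O(1)$ indices at each point, so that $i$ and $j$ are at distance $O(1)$ whenever $P_{ij}\ne0$ or $j=i-1$.

**Lemma 6.2.** *A $\{-1,0,1\}$-matrix with $n_0$ nonzero entries can be transformed in polynomial time into a local one, of odd size $m=O(n_0^{D/(D-1)})$, with the same permanent.*

*Proof.* We may assume that there is no zero row. View the matrix as a weighted digraph, so that the permanent is the weighted count of its cycle covers. This count is unchanged if one arc, or two arcs with a common tail or a common head, are routed through a new vertex carrying a loop of weight $1$. With $O(n_0)$ such steps we make all in-degrees and out-degrees at most $3$. By König's theorem, the arcs then split into three partial permutations.

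Place the vertices on a $(D-1)$-dimensional grid of side $k=O(n_0^{1/(D-1)})$. Every permutation of this grid is a composition of $O(k)$ rounds of disjoint swaps of neighbours, and these can be found in polynomial time [1]. Use the round number as a $D$-th coordinate. Route each arc along its trajectory and then straight back to the layer of round zero, subdividing it at every step. Each grid point receives $O(1)$ vertices.

Add isolated vertices with unit loops so that every grid point is occupied and the total is odd. Enumerate the grid points along a Hamiltonian path. Number the vertices by going out through the odd-numbered points and returning through the even-numbered ones. Cyclically consecutive vertices are then at distance at most $2$. ∎

*Proof of Theorem 4.2.* Start from a matrix with $n_0$ nonzero entries and no zero row. We distinguish two cases.

- **Case A:** $\kappa=D/(D+\rho)$. Append an identity block to obtain $P$ of odd size $m\asymp n_0$.
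- **Case B:** $\kappa=1-1/D$. Obtain $P$ from Lemma 6.2.

In both cases $P$ has $O(m)$ nonzero entries. Polarizing each monomial of $Q$ gives
$$Q=\sum_{i\le Cm}c_i\,\ell_i(\xi)^4,$$
where $|c_i|\le1$ and $\ell_i$ is a signed sum of the four variables of one monomial.

*Step 1: the instances.* Let $u_0\in H_0^1(\Omega)$ solve $-\Delta u_0=1$. Choose $K=2^{j_0}\asymp m^{1/D}$. Assign to each pair $(i,r)$, with $0\le r\le4$, its own cell $T_{i,r}\subset[\frac14,\frac34]^D$ of level $j_0$. Assign to each coordinate of $\xi$ its own site of level $j_0$ in $\Omega$. In Case B, arrange that the variables of $\ell_i$ lie within $O(1)$ cells of $T_{i,r}$.

Put $I_{i,r}=\int_{T_{i,r}}\|\nabla u_0\|_2^2$. Testing $-\Delta u_0=1$ against a bump function in the cell gives $I_{i,r}\ge12\delta$ with $\delta=cK^{-D-2}$.

The numbers $I_{i,r}$ and $G_*=\int u_0$ can be computed in time polynomial in the number of digits. To see this, write $u_0^{(D)}$ for $u_0$ in dimension $D$, and $\hat u_k$ for the explicit sine coefficients of $u_0^{(D-1)}$. Then
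$$u_0^{(D)}(z)=u_0^{(D-1)}(z_1,\dots,z_{D-1})-\sum_{k}\hat u_k\,\frac{\cosh(\pi\|k\|_2(z_D-\frac12))}{\cosh(\pi\|k\|_2/2)}\prod_{i<D}\sin(\pi k_iz_i).$$
This series and its gradient converge geometrically on $[\frac14,\frac34]^D$, which gives $I_{i,r}$. Also $G_*=\int_0^\infty p(t)^D\,dt$, where $p(t)$ is the heat content of the unit interval. For $t\le t_1$ the method of images gives $p(t)=1-4\sqrt{t/\pi}+O(e^{-c/t_1})$. For $t\ge t_1$ its eigenfunction series can be integrated term by term. Taking $1/t_1$ proportional to the number of digits gives $G_*$.

Since $g$ is not a polynomial, there is a rational $\theta\in[-1,1]$ with $g^{(4)}(\theta)\ne0$. For $s\in[0,1]$, define an instance with $a_0=\mathsf f=v_1=1$ and
$$x=\theta+r\,s\,\beta\,\ell_i(\xi),\qquad a_1=s^5\,\delta\,(-1)^r\binom4r\frac{c_i}{I_{i,r}}\qquad\text{on }T_{i,r}.$$
Elsewhere set $x=\theta$ and $a_1=0$. Then $|a_1|\le\frac12$.

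This prior has the form (2), with $h=0$ and with $b_j=0$ for $j\ne j_0$. It satisfies Assumption 2.2 for a rational $\beta\in(0,1]$ with
$$\log(1/\beta)=O(m^{\rho/D})\quad\text{in Case A},\qquad\log(1/\beta)=O(\log m)\quad\text{in Case B}.$$
We observe $\mathcal G_1$ with unit noise and datum $G_*+y$, where $y\in[0,10^{-3}]$.

*Step 2: the permanent is a Taylor coefficient.* Put $\Upsilon=\mathcal G_1-G_*$. The Neumann series gives
$$\Upsilon=-\int(a-1)\|\nabla u_0\|_2^2+O(\|a-1\|_\infty^2).$$
The sum over $r$ forms a fourth difference of $g$, and $\|a-1\|_\infty=O(s^5)$. Hence
$$\Upsilon=\vartheta\,s^9\,Q(\xi)+O(s^{10}),\qquad\vartheta=-\delta\beta^4g^{(4)}(\theta).$$

Let $\mathbb E'$ be expectation conditional on $|\xi|\le A$, where $A=m^{2+\rho}$. Define
$$\Pi(y,s)=\partial_y\log\mathbb E'\exp\big(y\Upsilon-\Upsilon^2/2\big).$$
Since $\Upsilon$ is bounded, the posterior mean of $\mathcal G_1$ equals $G_*+\Pi(y,s)$ up to an error $O(me^{-A^2/2})$.

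For $|\xi|\le A$ and complex $|s|\le s_1=c/A$, the function $\Upsilon$ is holomorphic in $s$ and is $O(|s|^5)$. So $\Pi$ is holomorphic and bounded by $1$ for $|y|\le1$ and $|s|\le s_1$.

At $y=0$, the derivative $\partial_y^{m-1}\Pi$ is the $m$-th cumulant of $\Upsilon$ under the law tilted by $e^{-\Upsilon^2/2}$. Conditioning changes the $m$-th cumulant of $Q$ by at most $m^{Cm}e^{-A^2/5}\le1$. By Lemma 6.1,
$$[y^{m-1}s^{9m}]\,\Pi=\vartheta^m\big(2m\,4^m\operatorname{per}P+\epsilon_m\big),\qquad|\epsilon_m|\le1.$$
Knowing this coefficient to within $|\vartheta|^m$ therefore determines the integer $\operatorname{per}P$.

*Step 3: interpolation.* Rescale by $y=y'/1000$ and $s=s_1s'/1000$. For an integer $T$, run the algorithm with $\varepsilon=1000^{-T}$ at the $(T+1)^2$ equally spaced points $(y',s')\in[0,1]^2$. On this square, $\Pi$ is within $C\,1000^{-T}$ of its Taylor polynomial of degree $T$ in each variable.

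Interpolation at $T+1$ equally spaced points of $[0,1]$ maps values bounded by $1$ to coefficients bounded by
$$\sum_{i=0}^T\frac{(2T)^T}{i!\,(T-i)!}\le(4e)^T\le11^T.$$
So we obtain the required coefficient with error at most $C(121/1000)^T(1000/s_1)^{10m}$. This is below $|\vartheta|^m$ for $T=\lceil Cm\log(m/\beta)\rceil$. With this choice $K\le L$, and the conditioning error of Step 2 is below $\varepsilon$.

In Case A we have $L=O(n_0^{1+\rho/D})$. In Case B we have $L/\log L=O(n_0^{D/(D-1)})$. In both cases $(L/\log L)^\kappa=O(n_0)$. An algorithm of the stated cost would therefore compute the permanent in time $\exp(o(n_0))$, contradicting ETH. For a randomized algorithm, use the median of polynomially many runs at each interpolation point. ∎

## Appendix A. Proof of Proposition 3.1

*The coefficient.* Apply Lemma 3.1 in the space of square-integrable random variables, first to the deleted terms and then to the clipped part of the noise. For $j\le J$, the exact and truncated values of $Y_j(k)$ differ by at most $e^{-L^2/6}$ in root mean square. Only $e^{O(L)}$ of these values enter $x$ on $\Omega$.

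For $j>J$, the Gaussian maximal inequality bounds the expected supremum of the $j$-th summand of $x$ by $Cj^{3/2}2^{-\gamma j}$. Hence $\mathbb E\|a-a^J\|_\infty\le Ce^{-2L}$ for large $C_1$.

With $i=\lfloor J/4\rfloor\ge j_0$ we also have $\|a^J-a^i\|_\infty\le CL^22^{-\gamma i}$. Exact and Galerkin outputs are Lipschitz in the coefficient in the supremum norm. So it suffices to bound the Galerkin error for $a^i$, which is constant on the cells of level $i$.

*The Galerkin error.* Extend $a^i$ evenly, and $\mathsf f$ and the solution $u$ oddly, to the torus $(\mathbb R/2\mathbb Z)^D$. Meyers' estimate [20] gives $\|\nabla u\|_{L^p}\le C$ for some $p>2$ depending only on $D$ and the ellipticity bounds.

For a translation by $z$, the functions $a^i(\cdot+z)$ and $a^i$ differ on a set of measure at most $C2^i|z|$. The energy estimate and Hölder's inequality give, for $2^i|z|\le1$,
$$\|\nabla u(\cdot+z)-\nabla u\|_{L^2}\le C(2^i|z|)^{1/2-1/p}.$$
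Mollify $u$ with a radial kernel of width $2^{-J/2}$. This changes $\nabla u$ by $O(2^{-cJ})$ in $L^2$ and preserves the boundary condition. Nodal interpolation of the mollified function in $V_J$ adds an error $O(2^{-J/2})$. By Céa's lemma the Galerkin error is $O(2^{-cJ})$.

*The series.* The function $F(\mathcal G(t))$ is holomorphic and bounded by $C$ on $|t|\le1+c$. Truncating its Taylor series at order $M$ changes its value at $t=1$ by at most $C(1+c)^{-M}$. Since $F$ is Lipschitz on bounded sets, the proposition follows for large $C_1$. ∎

## Appendix B. Proof of Proposition 2.1

The construction is related to the wavelet representation of Matérn fields in [4]. Let $\beta$ be a radial function in the Gevrey class of order $1/\rho$, with $\beta=0$ for $\|\omega\|_2\le1$ and $\beta=\pi/2$ for $\|\omega\|_2\ge2$. Such a function can be built explicitly from $\exp(-s^{-\rho/(1-\rho)})$.

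Set $\vartheta_0=\cos\beta(\omega)$, and $\vartheta_j=\cos\beta(\omega)\sin\beta(2\omega)$ for $j\ge1$. Then $\sum_j\vartheta_j(2^{-j}\omega)^2=1$ by telescoping. Define
$$\psi_j(z)=\frac{\sigma}{(2\pi)^{D/2}}\int\frac{e^{i\omega\cdot z}\,\vartheta_j(\omega)}{(4^{-j}\varkappa^2+\|\omega\|_2^2)^{(2\nu+D)/4}}\,d\omega,\qquad\chi(z)=\frac1{(2\pi)^D}\int e^{i\omega\cdot z}\cos\beta(\omega/2)\,d\omega .$$
The Fourier transforms are compactly supported and satisfy Gevrey bounds uniformly in $j$. Hence $\psi_j$, $\nabla\psi_j$ and $\chi$ are bounded by $Ce^{-c|z|^\rho}$. By Poisson summation, the trapezoidal rule evaluates them in polynomial time.

Let
$$x_j(z)=2^{-\nu j}\sum_l\xi_j(l)_1\,\psi_j(2^jz-l),\qquad x_{\le j}=x_0+\dots+x_j .$$
The spectrum of $\psi_j$ lies in the ball of radius $2<\pi$. So Poisson summation shows that $x_j$ is stationary, with the Matérn spectral density multiplied by $\vartheta_j(2^{-j}\omega)^2$. Thus $\sum_jx_j$ is the Matérn field, and the series converges uniformly on compact sets almost surely.

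Take $q=D+1$ and define
$$Y_j(k)=\Big(x_{\le j}(2^{-j}k)-x_{\le j-1}(2^{1-j}\lfloor k/2\rfloor),\ Y'_j(k)\Big),\qquad Y_j'(k)=2^{-j}\nabla x_{\le j}(2^{-j}k).$$
The first components telescope, so the series in (2) is the Matérn field plus $\theta$.

Every Schwartz function $P$ with spectrum in the ball of radius $2$ satisfies $P(z)=\sum_lP(l)\chi(z-l)$. Applying this term by term gives
$$2^{-j}\nabla x_{\le j-1}(2^{-j}z)=\tfrac12\sum_l\chi(z/2-l)\,Y'_{j-1}(l).$$
Put $\epsilon=k-2\lfloor k/2\rfloor$, which is determined by $k-2l$. The contribution of $x_{\le j-1}$ to $Y_j(k)$ is then
$$\frac12\sum_l\Big(\int_0^1\chi\Big(\frac{k-2l-s\epsilon}2\Big)ds\ \ \epsilon\cdot Y'_{j-1}(l),\ \ \chi\Big(\frac{k-2l}2\Big)Y'_{j-1}(l)\Big).$$
This defines $h$. The contribution of $x_j$ defines $b_j(k,l)$: its first column is $2^{-\nu j}(\psi_j,\nabla\psi_j)(k-l)$ and its other columns are zero. So parts (a) and (c) of Assumption 2.2 hold with $\gamma=\min\{\nu,1\}$.

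For $m\ge1$, the function $\chi(2^{-m}\cdot-l)$ has spectrum in the ball of radius $2$. By induction and the sampling formula, the gradient block of $S^m$ has kernel $2^{-m}\chi(2^{-m}k-l)$. The first component of $S^mY$ is a bounded linear function of the gradient part of $S^{m-1}Y$. Hence $\|S^m\|\le C2^{-m}$, which gives (b). ∎
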